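\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\hA}{\widehat{A}}
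\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ba}{\overline{\alpha}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nin}{n_{\mathrm{i}}}
\newcommand{\nout}{n_{\mathrm{o}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Interpolatory $\cL_2$-optimality Conditions Without Diagonalizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the interpolatory $\cL_2$-optimality conditions of Mlinari\'c and
Gugercin to reduced-order models with any number of affine terms, without
assuming that the reduced matrices are simultaneously diagonalizable.
Under their standing assumptions, a model is a critical point of the squared
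$\cL_2$ error if and only if it satisfies explicit bitangential Hermite
conditions in the mean over joint numerical ranges.
We then determine when pointwise conditions exist, for models with constant
input and output matrices whose $q$ coefficient functions satisfy an
irreducibility assumption.
The interpolated function may be any real-analytic linear transform of the
output.
If the coefficient functions lie on a projective algebraic curve, a transform
of one complex variable suffices for every reduced order $r$.
Otherwise there is a sharp threshold $D$ of order $r^2$.
With $D$ real variables, finitely many pointwise conditions characterize the
critical points.
With fewer, for almost every model, no nontrivial finite Hermite condition is
necessary even for global optimality.
For algebraically independent coefficients, $D = r(r+3)/2$ if $q = 3$ and
$D = (q-2)r^2+1$ if $q \ge 4$.
\end{abstract}

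\section{Introduction}
Optimality in model order reduction is often expressed through interpolation.
An $\cH_2$-optimal reduced-order model (ROM) of a linear time-invariant (LTI)
system is a bitangential Hermite interpolant at its mirrored
poles~\cite{ML67,GAB08}; repeated poles are treated in~\cite{VGA10}.
Mlinari\'c and Gugercin~\cite{MG23b} found the same structure in rational
least squares, in parametric LTI models with a Kronecker structure, and in
stationary problems with one parameter.
In the stationary case, they show that an $\cL_2$-optimal model
$\sum_k c_k b_k\T/(\pp-\lambda_k)$ on an interval, with real simple poles,
satisfies
\begin{equation}\label{eq:known}
  Y(\lambda_k) b_k = \hY(\lambda_k) b_k, \quad
  c_k\T Y(\lambda_k) = c_k\T \hY(\lambda_k), \quad
  c_k\T Y'(\lambda_k) b_k = c_k\T \hY'(\lambda_k) b_k
\end{equation}
\cite[Theorem~5.1]{MG23b}.
Here the \emph{modified outputs} $Y$ and $\hY$ are linear transforms of the
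full and reduced outputs.

Mlinari\'c, Benner, and Gugercin extended this theory to
structured~\cite{MBG23} and parametric~\cite{MBG24} LTI systems whose reduced
matrices are all diagonal.
D\'ozsa et al.~\cite{DAKV26} treat sums of reproducing kernels.
Conditions that couple several poles in the frequency variable appear
in~\cite{BB14}.
These results rest on pole-residue expansions.
With three or more affine terms, however, a generic ROM cannot be diagonalized,
as noted in~\cite[Section~2.4]{MBG23}.
This is already the situation for a stationary problem with two parameters and
for an LTI system with one.
For such models, the conditions known to us are the gradient equations
of~\cite{HMMS22,MG23a}.
What becomes of~\eqref{eq:known} in this case?

To make the question precise, let $y\colon \cP \to \CC^{\nout\times\nin}$ be
the output of a full-order model (FOM), and let
$\alpha = (\alpha_1,\dots,\alpha_q)\colon \cP\to\CC^q$ be given coefficient
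functions.
A ROM of order $r$ is a tuple $\theta = (\hA_1,\dots,\hA_q,\hB,\hC)$ with
$\hA_i\in\RR^{r\times r}$, $\hB\in\RR^{r\times\nin}$, and
$\hC\in\RR^{\nout\times r}$.
Its output is
\begin{equation}\label{eq:rom}
  \hy(\pp) = \hy_\theta(\pp) = \hC\, L(\alpha(\pp))^{-1} \hB,
  \qquad
  L(\xi) = \sum_{i=1}^q \xi_i \hA_i .
\end{equation}
For a measure $\mu$ on $\cP$, the cost to be minimized is
\begin{equation}\label{eq:cost}
  \mathcal{J}(\theta)
  = \int_\cP \|y(\pp)-\hy_\theta(\pp)\|_{\mathrm{F}}^2 \dd\mu(\pp).
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item Under only the standing assumptions of~\cite{MG23b}, we characterize the
  critical points of $\mathcal{J}$ by bitangential Hermite interpolation in
  the mean (Theorems~\ref{thm:mean} and~\ref{thm:gram}).
  The modified outputs do not depend on $r$, and~\eqref{eq:known} is a special
  case.
\item Under an irreducibility assumption on $\alpha$, which holds for analytic
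  coefficients on a connected domain with an absolutely continuous measure, we
  characterize the critical points by pointwise conditions
  (Theorem~\ref{thm:main}).
  The modified output has one complex variable if $\alpha$ lies on a
  projective curve.
  Otherwise it has $D$ real variables, where $D$ is the dimension of the
  family of determinants $\det L(\alpha)$ up to scaling.
\item In the latter case, we prove that $D$ is optimal among all real-analytic
  linear transforms.
  With fewer variables, almost every ROM admits no nontrivial finite Hermite
  condition that is necessary for global optimality
  (Theorem~\ref{thm:main}).
  Conditions of the form~\eqref{eq:known} fail even if their points and
  directions may depend on the FOM (Corollary~\ref{cor:nowhere}).
\end{enumerate}
The first two items are derived from the gradient equations by representation
formulas.
The third needs different tools and takes most of the work.

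Section~\ref{sec:prelim} collects the assumptions and the gradient equations.
Section~\ref{sec:mean} treats interpolation in the mean.
Section~\ref{sec:point} states the main theorem on pointwise conditions and
proves its constructive parts, and Section~\ref{sec:lower} proves the lower
bound.
We conclude in Section~\ref{sec:conclusion}.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Admissible Models}
We work throughout in the setting of~\cite[Assumption~2.1]{MG23b}.
\begin{assumption}\label{ass:basic}
  The set $\cP\subseteq\CC^{n_{\mathrm p}}$ and the nonzero measure $\mu$ are
  invariant under conjugation.
  The function $\alpha$ is measurable,
  $\alpha(\overline{\pp}) = \overline{\alpha(\pp)}$, and
  $\int_\cP |\alpha|^{-2}\dd\mu<\infty$.
  The output $y$ belongs to the real Hilbert space $\cL$ of square-integrable
  $f\colon\cP\to\CC^{\nout\times\nin}$ with
  $f(\overline{\pp}) = \overline{f(\pp)}$, where
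  $\langle f,g\rangle = \int_\cP\tr(f^*g)\dd\mu$.
\end{assumption}
A \emph{form} is a homogeneous polynomial.
Let $\chi = \chi_\theta = \det L$, a form of degree $r$.
Let $\Sigma$ be the essential range of $\alpha/|\alpha|$, which is compact and
invariant under conjugation.
A ROM is \emph{admissible} if $\chi$ has no zero on $\Sigma$.
This is an open condition.
It is equivalent to the requirement in~\cite{MG23b} that
$|\alpha|\,\|L(\alpha)^{-1}\|$ be essentially bounded.

If $s$ is homogeneous of degree $-1$ and continuous on $\Sigma$, then
\begin{equation}\label{eq:bound}
  |s(\alpha)| \le |\alpha|^{-1}\max_\Sigma|s| \quad\text{almost everywhere}.
\end{equation}
This bound justifies the differentiations under the integral sign and the
changes of integration order below.
It also shows that $\theta\mapsto\hy_\theta\in\cL$ is real-analytic on the
admissible set.
We denote the range of its derivative by $T_\theta$.

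\subsection{First-order Conditions}
An admissible ROM is \emph{critical} if $\nabla\mathcal{J}(\theta)=0$, that is,
if $y-\hy_\theta\perp T_\theta$.
Every locally optimal ROM is critical.
In place of residue directions, we use the vectors of forms of degree $r-1$
\[
  \pb_k(\xi) = \hB\T (\adj L(\xi))\T e_k, \qquad
  \pc_k(\xi) = \hC \adj L(\xi)\, e_k .
\]
The next lemma restates~\cite[Corollary~2.3]{MG23b}.
\begin{lemma}\label{lem:grad}
  An admissible ROM is critical if and only if the error $\eps = y-\hy$
  satisfies
  \begin{equation}\label{eq:grad}
    \int_\cP \frac{\eps\,\pb_k(\ba)}{\chi(\ba)}\dd\mu = 0, \quad
    \int_\cP \frac{\pc_k(\ba)\T \eps}{\chi(\ba)}\dd\mu = 0, \quad
    \int_\cP \frac{\ba_i\,\pc_k(\ba)\T \eps\,\pb_\ell(\ba)}{\chi(\ba)^2}\dd\mu=0
  \end{equation}
  for $k,\ell = 1,\dots,r$ and $i = 1,\dots,q$.
\end{lemma}
\begin{proof}
  Differentiating~\eqref{eq:rom} with respect to the entries of $\hC$, $\hB$,
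  and $\hA_i$ shows that $T_\theta$ is spanned by the functions
  $e_j\pb_k\T/\chi$, $\pc_k e_j\T/\chi$, and $\xi_i\pc_k\pb_\ell\T/\chi^2$,
  evaluated at $\xi=\alpha$.
  Their inner products with $\eps$ are the entries of the integrals
  in~\eqref{eq:grad}.
\end{proof}

\section{Interpolation in the Mean}\label{sec:mean}
In this section $\alpha$ and $\mu$ are subject only to
Assumption~\ref{ass:basic}, so discrete measures are allowed.

\subsection{Coercive Models}
Define the modified output
\begin{equation}\label{eq:Y}
  Y(z) = \int_\cP \frac{y}{z\T\ba}\dd\mu,
  \qquad
  z\in\Omega = \{z\in\CC^q : z\T\xi\ne0 \text{ for all }\xi\in\Sigma\},
\end{equation}
and define $\hY$ in the same way from $\hy$.
This is a Fantappi\`e transform, and it is holomorphic on $\Omega$.

Call a ROM \emph{coercive} if $v^*L(\xi)v\ne0$ for all $\xi\in\Sigma$ and all
nonzero $v\in\CC^r$.
For $n = 1,2$, let $V$ be uniformly distributed on the Frobenius unit sphere of
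$\CC^{r\times n}$, and let $\nu_n$ be the distribution of
\[
  z(V) = \bigl(\tr(V^*\hA_1V),\dots,\tr(V^*\hA_qV)\bigr).
\]
The support of $\nu_1$ is the joint numerical range of $\hA_1,\dots,\hA_q$.
These measures will take the place of the poles.

Measures of this kind underlie Nelson's formula for the Weyl
calculus~\cite{Nel70}.
Gallay and Serre~\cite{GS12} use their derivatives to represent fundamental
solutions of hyperbolic systems, and we use the same device for $L^{-1}$.
Joint numerical ranges also occur in the interpolation of Fantappi\`e
transforms in~\cite{BCP26}.
We need only the following classical identity.
\begin{lemma}\label{lem:sphere}
  Let $M\in\CC^{N\times N}$ satisfy $v^*Mv\ne0$ for all $v\ne0$, and let
  $\sigma$ be the uniform probability measure on the unit sphere of $\CC^N$.
  Then $\int (v^*Mv)^{-N}\dd\sigma(v) = 1/\det M$.
\end{lemma}
\begin{proof}
  The numerical range of $M$ is compact and convex, and both sides are
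  homogeneous of degree $-N$.
  After multiplying $M$ by a scalar, we may therefore assume $M+M^*\succ0$.
  Then $\pi^{-N}\int_{\CC^N}e^{-w^*Mw}\dd w = 1/\det M$, by diagonalization for
  Hermitian $M$ and by analytic continuation in general.
  Now use polar coordinates.
  The sphere has area $2\pi^N/(N-1)!$, and
  $\int_0^\infty e^{-a\rho^2}\rho^{2N-1}\dd\rho = (N-1)!/(2a^N)$ for
  $\operatorname{Re}a>0$.
\end{proof}

For a form $f$, let $f(\partial)$ be the operator obtained by replacing $\xi_i$
with $\partial_i = \partial/\partial z_i$.
In the products below, all derivatives act on the modified output, on whichever
side they are written.
\begin{theorem}\label{thm:mean}
  A coercive ROM is critical if and only if
  \begin{subequations}\label{eq:mean}
  \begin{align}
    \int Y\,\pb_k(\partial)\dd\nu_1
    &= \int \hY\,\pb_k(\partial)\dd\nu_1,\\
    \int \pc_k(\partial)\T\, Y\dd\nu_1
    &= \int \pc_k(\partial)\T\, \hY\dd\nu_1,\\
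    \int \pc_k(\partial)\T(\partial_iY)\,\pb_\ell(\partial)\dd\nu_2
    &= \int \pc_k(\partial)\T(\partial_i\hY)\,\pb_\ell(\partial)\dd\nu_2,
  \end{align}
  \end{subequations}
  for $k,\ell = 1,\dots,r$ and $i = 1,\dots,q$.
\end{theorem}
\begin{proof}
  For $\xi\in\Sigma$, we have
  $z(V)\T\xi = \vect(V)^*(I_n\otimes L(\xi))\vect(V)$.
  By convexity, this number lies in the numerical range of $L(\xi)$, so it is
  nonzero.
  Thus $\nu_n$ has compact support in $\Omega$, and Lemma~\ref{lem:sphere} gives
  \[
    \int (z\T\xi)^{-nr}\dd\nu_n(z) = \chi(\xi)^{-n}.
  \]
  If $f$ is a form of degree $N = nr-1$, then
  $f(\partial)(z\T\xi)^{-1} = (-1)^N N!\,f(\xi)(z\T\xi)^{-nr}$.
  Hence
  \begin{equation}\label{eq:key}
    \int f(\partial)Y\dd\nu_n
    = (-1)^N N!\int_\cP\frac{f(\ba)}{\chi(\ba)^n}\,y\dd\mu,
  \end{equation}
  and likewise for $\hY$.
  Apply this with $n=1$ to the entries of $\pb_k$ and $\pc_k$, and with $n=2$
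  to the entries of $\xi_i\pc_k\pb_\ell\T$.
  The differences of the two sides of~\eqref{eq:mean} are then nonzero
  multiples of the integrals in~\eqref{eq:grad}.
\end{proof}
Matching averages of derivatives is the same principle as in Kergin's
multivariate extension of Hermite interpolation~\cite{Ker80}.
For diagonal models, the averages simplify.
\begin{corollary}\label{cor:diag}
  Let the ROM be coercive with $L(\xi) = \diag(z_1\T\xi,\dots,z_r\T\xi)$, where
  $z_k\in\RR^q$.
  Put $b_k = \hB\T e_k$, $c_k = \hC e_k$, and $E = Y-\hY$.
  Then~\eqref{eq:mean} is equivalent to
  \begin{equation}\label{eq:diag}
    E(z_k)b_k = 0,\quad c_k\T E(z_k) = 0,\quad
    \int_0^1 c_k\T(\partial_iE)\bigl(tz_k+(1-t)z_\ell\bigr)b_\ell\dd t = 0
  \end{equation}
  for all $k$, $\ell$, and $i$.
\end{corollary}
\begin{proof}
  We have $\pb_k/\chi = b_k/(z_k\T\xi)$ and $\pc_k/\chi = c_k/(z_k\T\xi)$.
  Insert these in~\eqref{eq:grad} and use
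  $(uv)^{-1} = \int_0^1(tu+(1-t)v)^{-2}\dd t$.
  Coercivity ensures that the segments lie in $\Omega$.
\end{proof}
To recover~\eqref{eq:known}, take $\alpha = (1,\pp)$ and the Lebesgue measure
on $[a,b]$.
Choose $z_k = \pm(-\lambda_k,1)$, with the sign that makes $z_k\T\alpha$
positive, and absorb the sign in $b_k$.
Outside $[a,b]$, the function
$Y(-\lambda,1) = \int_a^b y(\pp)(\pp-\lambda)^{-1}\dd\pp$ is the modified output
of~\cite[Theorem~5.1]{MG23b}.
So~\eqref{eq:diag} with $k=\ell$ and $i=1$ gives~\eqref{eq:known}.
The equations with $k\ne\ell$ come from off-diagonal perturbations, which are
excluded when one optimizes over diagonal models as in~\cite{MBG23,MBG24}.

\subsection{General Models}
Coercivity can be removed by working with $L^*L$.
For $Z\in\CC^{q\times q}$ such that $\xi^*Z\xi\ne0$ on $\Sigma$, define
\[
  Y_j(Z) = \int_\cP\frac{\alpha_j\,y}{\alpha\T Z\ba}\dd\mu,
  \qquad j = 1,\dots,q.
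\]
Let $\nu_n'$ be the distribution of the Gram matrix
$Z(V) = [\tr(V^*\hA_i\T\hA_jV)]_{i,j}$, with $V$ as above.
If $f$ is a form of degree $nr-1$, then $\chi(\eta)^nf(\xi)$ has degree $nr$ in
$\eta$ and $nr-1$ in $\xi$.
Pairing the factors in each monomial gives forms $f_j$ of degree $nr-1$ in $q^2$
variables with
\[
  \chi(\eta)^nf(\xi) = \sum_{j=1}^q\eta_jf_j(\eta\xi\T).
\]
Fix such forms and put $f[\partial]Y = \sum_jf_j(\partial_Z)Y_j$.
\begin{theorem}\label{thm:gram}
  An admissible ROM is critical if and only if~\eqref{eq:mean} holds with
  $\nu_n$ replaced by $\nu_n'$ and each scalar operator $f(\partial)$, of order
  $r-1$ or $2r-1$, replaced by $f[\partial]$.
\end{theorem}
\begin{proof}
  On $\Sigma$ we have $\xi^*Z(V)\xi = \|L(\xi)V\|_{\mathrm F}^2>0$.
  Lemma~\ref{lem:sphere}, applied to $I_n\otimes L(\xi)^*L(\xi)$, gives
  $\int(\xi^*Z\xi)^{-nr}\dd\nu_n'(Z) = |\chi(\xi)|^{-2n}$.
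  With $N = nr-1$, it follows that
  \[
    \int f[\partial]Y\dd\nu_n'
    = (-1)^NN!\int_\cP
    \frac{\chi(\alpha)^nf(\ba)}{\chi(\alpha)^n\chi(\ba)^n}\,y\dd\mu.
  \]
  This is the right-hand side of~\eqref{eq:key}, and the proof ends as before.
\end{proof}
\begin{remark}
  Both theorems also cover the parameter-dependent matrices
  $\sum_j\beta_j\hB_j$ and $\sum_k\gamma_k\hC_k$ allowed in~\cite{MG23b}.
  Let $\hB$ be the block row of the $\hB_j$ and $\hC$ the block column of the
  $\hC_k$.
  The gradient equations are then~\eqref{eq:grad} with $\eps$ replaced by the
  block matrix $[\overline{\gamma_k\beta_j}\,\eps]_{k,j}$.
  This matrix divided by $|\alpha|$ is integrable
  by~\cite[Assumption~2.1]{MG23b}, so the proofs apply after the same
  replacement in the modified outputs.
\end{remark}

\subsection{Example}
Let $\cP\subset\RR^2$ be a disk of radius less than one about the origin, let
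$\alpha = (1,\pp_1,\pp_2)$, and take
\[
  L(\xi) = \begin{bmatrix}\xi_1+\xi_2&\xi_3\\ \xi_3&\xi_1-\xi_2\end{bmatrix},
  \qquad \hB = \hC\T = e_1.
\]
The model is coercive.
It cannot be diagonalized, because $\chi = \xi_1^2-\xi_2^2-\xi_3^2$ is
irreducible.
We have $\pb_1 = \pc_1 = \xi_1-\xi_2$ and $\pb_2 = \pc_2 = -\xi_3$.
The measures $\nu_1$ and $\nu_2$ live on $\{(1,u):u\in\RR^2,\ |u|\le1\}$, with
densities $\frac1{2\pi}(1-|u|^2)^{-1/2}$ and $\frac3{2\pi}(1-|u|^2)^{1/2}$.
With $E = Y-\hY$, the first two conditions in~\eqref{eq:mean} read
\[
  \int_{|u|<1}\frac{(\partial_1E-\partial_2E)(1,u)}{\sqrt{1-|u|^2}}\dd u = 0,
  \qquad
  \int_{|u|<1}\frac{(\partial_3E)(1,u)}{\sqrt{1-|u|^2}}\dd u = 0.
\]
A disk has replaced the two interpolation points of a diagonal model.
We next ask whether another modified output could restore finitely many points.

\section{Pointwise Interpolation}\label{sec:point}
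\subsection{Setting and Main Theorem}
From now on, we add the following irreducibility assumption.
\begin{assumption}\label{ass:irr}
  If $f$ is a complex form and $f(\alpha)$ vanishes on a set of positive
  measure, then $f(\alpha) = 0$ almost everywhere.
\end{assumption}
It holds when $\alpha$ is real-analytic on a connected manifold and $\mu$ is
absolutely continuous there.
The forms with $f(\alpha) = 0$ almost everywhere generate a prime ideal $I$,
which is invariant under conjugation.
Let $X\subseteq\PP^{q-1}$ be its complex variety, and put $d = \dim X$.
We call the coefficients \emph{algebraically independent} if $I = 0$.

Polynomial dependence on one scalar parameter gives $d\le1$.
For $\alpha = (1,\pp_1,\dots,\pp_{q-1})$ with the Lebesgue measure on a domain,
the coefficients are algebraically independent and $d = q-1$.
Parametric LTI systems with $\alpha = (s,1,\pp)$ and delay systems with
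$\alpha = (s,1,e^{-\tau s})$ have $d = 2$.

Let $R_k$ be the space of real forms of degree $k$ modulo $I$, with any
Euclidean norm.
Define
\[
  D = \text{the maximal rank of the derivative of }
  \theta\mapsto\chi_\theta/\|\chi_\theta\|\in R_r.
\]
This rank is attained outside a proper algebraic set of models.

To allow for constraints such as stability, fix a nonempty open set $\Theta$ of
admissible ROMs of order $r$.
Fix also a linear space $\cF\subseteq\cL$ of FOM outputs that contains
$\hy_\theta$ for all $\theta\in\Theta$, and let $\cH$ be its closure.
Then $T_\theta\subseteq\cH$ for $\theta\in\Theta$.
The smallest choice of $\cF$ is the span of the $\hy_\theta$.
It consists of outputs of finite-order models with the same coefficients
$\alpha$.

\begin{definition}\label{def:mod}
  A \emph{modified output in $m$ variables} is a countable family of functions
  $Y_\iota(z) = \langle k_\iota(z),y\rangle$, where each kernel $k_\iota$ is a
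  real-analytic map from an open subset of $\RR^m$ to $\cH$.
  A \emph{Hermite condition} is an equation
  \[
    \sum_{j=1}^N w_j\,\partial^{\kappa_j}Y_{\iota_j}(z_j)
    = \sum_{j=1}^N w_j\,\partial^{\kappa_j}\hY_{\iota_j}(z_j)
  \]
  with finitely many nodes $z_j$, real weights $w_j$, and multi-indices
  $\kappa_j$.
  Equivalently, it reads $\langle h,y-\hy\rangle = 0$, where $h$ lies in the
  linear span $\cK$ of all $\partial^\kappa k_\iota(z)$.
  It is \emph{nontrivial} if $h\ne0$.
\end{definition}
The kernels may depend on $\alpha$, $\mu$, and $r$, but not on $y$ or $\theta$.
Nodes and weights may depend on $\theta$ in any way.
Complex matrix-valued transforms are included by taking real and imaginary parts
of their entries, and a complex variable counts as two real ones.
The definition thus covers~\eqref{eq:known}, as well as the weighted sums of
derivatives in~\cite[Theorem~3.3]{MG23b}.

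We call $\hy_\theta$ the \emph{unique best approximation} of $y$ if it is
strictly closer to $y$ than every other output of an admissible ROM of order
$r$.
\begin{theorem}\label{thm:main}
  Let Assumptions~\ref{ass:basic} and~\ref{ass:irr} hold, and consider outputs
  $y\in\cH$.
  \begin{enumerate}
  \item[(i)] If $d = 1$, there is a modified output, holomorphic in one complex
    variable and independent of $r$, for which criticality of any
    $\theta\in\Theta$ is equivalent to finitely many Hermite conditions
    determined by $\theta$.
  \item[(ii)] If $d\ge2$, there is a modified output in $D$ variables for which
    criticality of any $\theta\in\Theta$ is equivalent to finitely many Hermite
    conditions determined by $\theta$, all at one node.
  \item[(iii)] Let $d\ge2$, and fix any modified output in $m<D$ variables.
    Then Lebesgue-almost every $\theta\in\Theta$ has the following property.
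    Each nontrivial Hermite condition is violated by some $y\in\cF$ whose
    unique best approximation is $\hy_\theta$.
  \item[(iv)] If $d\ge2$, then
    \[
      \frac{r(r+3)}2\le D\le(q-2)r^2+1.
    \]
    For algebraically independent coefficients, the lower bound is attained
    when $q = 3$ and the upper bound when $q\ge4$.
  \end{enumerate}
\end{theorem}
Part (iii) is proved in Section~\ref{sec:lower}.

\subsection{Construction of the Modified Outputs}
Let $\tX$ be the normalization of $X$, and let $\cO(k)$ denote the pullback to
$\tX$ of the $k$th power of the hyperplane bundle.
Rational sections of $\cO(-1)$ are the rational functions on the cone over $X$
that are homogeneous of degree $-1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  We use partial fractions on the smooth projective curve $\tX$.
  Let $\widetilde\Sigma\subseteq\tX$ be the compact set lying over the image of
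  $\Sigma$ in $X$.
  By Assumption~\ref{ass:irr}, $\ba(\pp)$ represents a smooth point of $X$ for
  almost every $\pp$.
  So a rational section $s$ of $\cO(-1)$ without poles on $\widetilde\Sigma$
  defines a function $s(\ba)$ bounded by a multiple of $|\alpha|^{-1}$.

  The determinant of an admissible model has zeros on $\tX$, and they lie
  outside $\widetilde\Sigma$.
  We can thus fix $x_0\in\tX\setminus\widetilde\Sigma$.
  The curve $U = \tX\setminus\{x_0\}$ is affine.
  Let $\Delta$ be the diagonal of $U\times U$.
  Since $U\times U$ is affine, the line bundle
  $\operatorname{pr}_1^*\cO(-1)\otimes\cO_{U\times U}(\Delta)$ is generated by
  finitely many global sections $s_1,\dots,s_J$.
  For each $z\in U$, the sections $s_j(\cdot,z)$ are regular on
  $U\setminus\{z\}$, and at least one has a simple pole at $z$.
  For that $j$, the section $\partial_z^ns_j(\cdot,z)$ has a pole of exact
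  order $n+1$ at $z$.

  Take as modified output the functions
  \[
    Y_j(z) = \int_\cP s_j(\ba,z)\,y\dd\mu,
    \qquad z\in U\setminus\widetilde\Sigma,
  \]
  in countably many charts.
  Add the constants $\int_\cP s(\ba)\,y\dd\mu$, where $s$ runs through a
  countable basis of the algebraic sections $H^0(U,\cO(-1))$.

  Each weight $f/\chi^n$ in~\eqref{eq:grad} is a rational section of $\cO(-1)$
  with poles only at zeros of $\chi$.
  Subtracting a finite combination of the $\partial_z^ls_j(\cdot,z)$ at those
  zeros removes its poles in $U$ and leaves an element of $H^0(U,\cO(-1))$.
  Hence each scalar equation in~\eqref{eq:grad} is a Hermite condition.
\end{proof}
For $\alpha = (1,\pp)$ on an interval and $x_0 = \infty$, this construction
gives the Cauchy kernel $1/(\pp-z)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  The normalized determinants $\chi_\theta/\|\chi_\theta\|$, over all real
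  tuples with $\chi_\theta\ne0$ in $R_r$, form a semialgebraic set of dimension
  $D$.
  It is the union of the images of finitely many real-analytic maps
  $z\mapsto\chi^z$ defined on $(0,1)^D$; see~\cite[Chapter~2]{BCR98}.
  Restrict each map to the open set where $\chi^z$ has no zero on $\Sigma$.
  For each monomial $\varphi$ of degree $2r-1$, put
  \[
    Y_\varphi(z) = \int_\cP\frac{\varphi(\ba)}{\chi^z(\ba)^2}\,y\dd\mu.
  \]
  Written over the denominator $\chi^2$, the equations~\eqref{eq:grad} are
  linear relations among the entries of the $(Y_\varphi-\hY_\varphi)(z)$, at
  any $z$ with $\chi^z = \chi_\theta/\|\chi_\theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
  Here $q\ge3$.
  The transformations $\hA_i\mapsto G_1\hA_iG_2$, with $G_1,G_2$ invertible,
  preserve $\chi$ up to a factor.
  If such a transformation fixes a generic tuple, then $G_2$ commutes with
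  $\hA_1^{-1}\hA_2$ and $\hA_1^{-1}\hA_3$, so $G_2$ is scalar and
  $G_1 = G_2^{-1}$.
  Generic orbits therefore have dimension $2r^2-1$, and $D\le qr^2-2r^2+1$.

  Since $d\ge2$, three of the coordinates $\xi_i$ are algebraically independent
  modulo $I$.
  Set the other matrices $\hA_i$ to zero.
  A general complex ternary form of degree $r$ is the determinant of an
  $r\times r$ matrix of linear forms~\cite{Dix02,Bea00}.
  The maximal rank of a real polynomial map is the same over $\RR$ and $\CC$,
  so $D\ge\binom{r+2}2-1 = r(r+3)/2$.
  For $q = 3$, this equals $\dim R_r-1$, so equality holds.

  For $q\ge4$, Reichstein and Vistoli~\cite{RV17} proved that the determinantal
  hypersurfaces of degree $r$ in $\PP^{q-1}$ form a family of dimension
  $(q-2)r^2+1$.
  This dimension is $D$ when $I = 0$.
\end{proof}

\begin{remark}\label{rem:matrix}
  One can also keep the literal form~\eqref{eq:known} by using matrix points,
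  as in noncommutative interpolation~\cite{BMV18}.
  For admissible real tuples $Z = (Z_1,\dots,Z_q)$, let
  \[
    \mathbf{Y}(Z) = \int_\cP\Bigl(\sum_i\ba_iZ_i\Bigr)^{-1}\otimes y\dd\mu,
    \qquad \mathbf{b} = \vect(\hB\T),\quad \mathbf{c} = \vect(\hC).
  \]
  With $\mathbf{E} = \mathbf{Y}-\widehat{\mathbf{Y}}$, we have
  $\mathbf{c}\T\mathbf{E}(Z)\mathbf{b} = \langle\hy_{(Z,\hB,\hC)},y-\hy\rangle$.
  So criticality is equivalent to $\mathbf{E}\mathbf{b} = 0$,
  $\mathbf{c}\T\mathbf{E} = 0$, and $\mathbf{c}\T(\nabla\mathbf{E})\mathbf{b}=0$
  at $Z = (\hA_1,\dots,\hA_q)$.
  In directions along the orbits above, the third equation follows from the
  first two.
  For $q\ge3$ and generic models, one may therefore restrict $\mathbf{Y}$ to
  countably many slices transversal to the orbits, each of dimension
  $(q-2)r^2+1$.
\end{remark}

\section{Pointwise Interpolation: The Lower Bound}\label{sec:lower}
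Throughout this section, $d\ge2$.

\subsection{Two Properties of Generic Models}
Let $\cS = \bigoplus_{k\ge0}H^0(\tX,\cO(k))$.
This is a graded integral domain with finite-dimensional pieces
$\cS_k\supseteq R_k$, and $\cS_0 = \CC$.
For algebraically independent coefficients, $\cS$ is simply $\CC[\xi]$.
The first lemma is the point at which the cases $d = 1$ and $d\ge2$ differ.
\begin{lemma}\label{lem:prime}
  For $\theta$ outside a proper algebraic set, $\chi_\theta$ is a prime element
  of $\cS$.
\end{lemma}
\begin{proof}
  The proof is given in Appendix~\ref{app:prime}.
\end{proof}
\begin{lemma}\label{lem:best}
  For every admissible $\theta$ outside a proper algebraic set, there is
  $\delta>0$ with the following property.
  If $\eps\in\cL$, $\eps\perp T_\theta$, and $\|\eps\|<\delta$, then
  $\hy_\theta$ is the unique best approximation of $\hy_\theta+\eps$.
\end{lemma}
\begin{proof}
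  The proof is given in Appendix~\ref{app:best}.
\end{proof}

\subsection{Failure of Hermite Conditions}
The main step is to show that no nonzero tangent vector is a finite combination
of kernels and their derivatives.
Such a combination would be a linear superposition of functions of $m$
variables, of the kind studied in connection with Hilbert's thirteenth
problem~\cite{VH67}.
We borrow the classical idea that superpositions satisfy differential equations,
and show that an equation of the resulting type is incompatible with a pole
along $\chi_\theta = 0$.
\begin{lemma}\label{lem:main}
  For a modified output in $m<D$ variables, $T_\theta\cap\cK = \{0\}$ for
  almost every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
  Suppose that the set of $\theta$ with $T_\theta\cap\cK\ne\{0\}$ is not null.

  \emph{Step 1: analytic nodes and weights.}
  There are countably many choices of $N$, $\iota_j$, and $\kappa_j$.
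  Hence there is one choice, with $g_j = \partial^{\kappa_j}k_{\iota_j}$, for
  which the set
  \[
    \Bigl\{(\theta,\dot\theta,z_1,\dots,z_N,w):
    \mathrm{d}\hy_\theta[\dot\theta] = \sum_{j=1}^Nw_jg_j(z_j),\
    \|\mathrm{d}\hy_\theta[\dot\theta]\|^2 = 1\Bigr\}
  \]
  has a non-null projection to $\Theta$.
  Adding the squared norms of the two residuals shows that this is the zero set
  of one real-analytic function of finitely many variables.
  It is therefore a countable union of real-analytic submanifolds~\cite{BM88}.
  By Sard's theorem, the projection is a submersion at some point of one of
  them, and so it has a local analytic section.
  On a nonempty open set $U\subseteq\Theta$, we obtain
  \begin{equation}\label{eq:superposition}
    t(\theta) := \mathrm{d}\hy_\theta[\dot\theta(\theta)]
    = \sum_{j=1}^Nw_j(\theta)\,g_j(z_j(\theta)),
    \qquad\|t(\theta)\| = 1,
  \end{equation}
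  with all maps analytic.
  We will replace $U$ finitely many times by a smaller open ball.
  To begin with, arrange that throughout $U$ the form $\chi_\theta$ is prime,
  the map $\chi_\theta/\|\chi_\theta\|$ has rank $D$, and each $z_j$ has
  constant rank.

  \emph{Step 2: directions that fix a node and move the determinant.}
  The kernel of $\mathrm{d}z_j$ has codimension at most $m<D$.
  It is therefore not contained in the kernel of
  $\mathrm{d}(\chi/\|\chi\|)$.
  After shrinking $U$, there are analytic vector fields $V_1,\dots,V_N$ with
  \begin{equation}\label{eq:fields}
    V_jz_j = 0,\qquad V_j\chi_\theta\notin\RR\chi_\theta
    \quad\text{for all }\theta\in U.
  \end{equation}
  Both $V_j\chi_\theta$ and $\chi_\theta$ are real and of degree $r$, and
  $\cS_0 = \CC$.
  Thus $\chi_\theta$ does not divide $V_j\chi_\theta$ in $\cS$.

  \emph{Step 3: an annihilating operator.}
  Say that a function on $U$ has \emph{type $j$} if it is a finite sum
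  $F = \sum_{l=1}^Mu_l\,(h_l\circ z_j)$, where the $u_l$ are scalar analytic
  functions and the $h_l$ are analytic with values in $\cH$.
  By the chain rule, differential operators with scalar analytic coefficients
  preserve each type.

  For such an $F$, put $u = (u_1,\dots,u_M)$.
  The vectors $u,V_ju,\dots,V_j^Mu$ are linearly dependent over the field of
  fractions of the analytic functions on $U$.
  After shrinking $U$ to avoid denominators, we get an operator
  \begin{equation}\label{eq:Qj}
    Q_j = V_j^{n_j}+\sum_{n<n_j}a_{jn}V_j^n,\qquad n_j\ge0,
  \end{equation}
  with analytic coefficients and $Q_ju = 0$.
  Since $V_j(h_l\circ z_j) = 0$, also $Q_jF = 0$.

  Choose $Q_1$ in this way to annihilate the first summand
  of~\eqref{eq:superposition}.
  Inductively, choose $Q_j$ to annihilate the image of the $j$th summand under
  $Q_{j-1}\cdots Q_1$, which has type $j$.
  Then $Q = Q_N\cdots Q_1$ satisfies $Qt = 0$.
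  With $n = n_1+\dots+n_N$, equation~\eqref{eq:Qj} gives
  \begin{equation}\label{eq:Q}
    Q = V_N^{n_N}\cdots V_1^{n_1}+(\text{terms of order less than }n).
  \end{equation}

  \emph{Step 4: the leading pole survives.}
  By the description of $T_\theta$ in Lemma~\ref{lem:grad}, each entry of
  $t(\theta)$ equals $f_\theta(\alpha)/\chi_\theta(\alpha)^2$, where
  $f_\theta\in R_{2r-1}$ is analytic in $\theta$.
  Choose an entry that is not identically zero on $U$.
  We claim that
  \[
    f_\theta/\chi_\theta^2 = \psi_\theta/\chi_\theta^s,\qquad s\in\{1,2\},
  \]
  where $\psi_\theta\in\cS_{sr-1}$ is analytic in $\theta$ and
  $\chi_{\theta_0}\nmid\psi_{\theta_0}$ for some $\theta_0\in U$.

  If $\chi_\theta\nmid f_\theta$ for some $\theta$, take $s = 2$ and $\psi = f$.
  Otherwise take $s = 1$ and $\psi_\theta = f_\theta/\chi_\theta$.
  This quotient is analytic because multiplication by $\chi_\theta$ is an
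  analytic family of injective linear maps $\cS_{r-1}\to\cS_{2r-1}$.
  It is nonzero at some $\theta_0$, and there its degree is too small for
  $\chi_{\theta_0}$ to divide it.
  This proves the claim.

  A form that vanishes almost everywhere on $\alpha$ is zero in $\cS$.
  So $Qt = 0$ implies $Q(\psi/\chi^s) = Q(f/\chi^2) = 0$ in the field of
  fractions of $\cS$.
  On the other hand, each derivative raises the power of $\chi$ in the
  denominator by at most one.
  By~\eqref{eq:Q}, the element $\chi^{s+n}Q(\psi/\chi^s)$ lies in $\cS$, and
  \[
    \chi^{s+n}\,Q\Bigl(\frac{\psi}{\chi^s}\Bigr)
    \equiv(-1)^n\frac{(s+n-1)!}{(s-1)!}\;\psi\prod_{j=1}^N(V_j\chi)^{n_j}
    \pmod\chi.
  \]
  At $\theta_0$, the prime $\chi$ divides none of the factors on the right,
  while the left-hand side is zero.
  This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
  Let $\theta$ satisfy the conclusions of Lemmas~\ref{lem:best}
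  and~\ref{lem:main}, and let $h\in\cK$ be nonzero.
  Suppose that $h$ is orthogonal to $\cF\cap T_\theta^\perp$.
  Since $T_\theta$ is finite-dimensional, there is then $t\in T_\theta$ with
  $h-t\perp\cF$.
  Both $h$ and $t$ lie in the closure of $\cF$, so $h = t$, contrary to
  Lemma~\ref{lem:main}.
  Hence some $\eps\in\cF\cap T_\theta^\perp$ has $\langle h,\eps\rangle\ne0$.
  Scale it so that $\|\eps\|<\delta$, and take $y = \hy_\theta+\eps$.
\end{proof}

\subsection{Nodes That Depend on the Full-order Model}
A single scalar interpolation condition holds wherever an entry of $Y-\hY$
happens to vanish.
The three conditions in~\eqref{eq:known}, however, need not hold together at any
point.
\begin{corollary}\label{cor:nowhere}
  Let $d\ge2$, and let $Y(z)$ be a complex matrix-valued modified output on an
  open subset of $\RR^m$, where $m<D$.
  For almost every $\theta\in\Theta$, there is $y\in\cH$ with unique best
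  approximation $\hy_\theta$ such that the equations
  \begin{equation}\label{eq:triple}
    Y(z)b = \hY(z)b,\quad c^*Y(z) = c^*\hY(z),\quad
    c^*\partial_iY(z)b = c^*\partial_i\hY(z)b\quad(1\le i\le m)
  \end{equation}
  have no solution $(z,b,c)$, except where the functional $y\mapsto c^*Y(z)b$
  is zero on all of $\cH$.
\end{corollary}
\begin{proof}
  Let $\theta$ be as in the previous proof, and put
  $\mathcal{N} = \cH\cap T_\theta^\perp$.
  For $x = (z,b,c)$, write $\operatorname{Re}c^*Y(z)b = \langle h(x),y\rangle$
  with $h(x)\in\cK$, and set $F_\eps(x) = \langle h(x),\eps\rangle$.
  A solution of~\eqref{eq:triple} for $y = \hy_\theta+\eps$ is a common zero of
  $F_\eps$ and $\nabla F_\eps$.
  Replacing $b$ by $\sqrt{-1}\,b$ if necessary, it suffices to exclude such
  zeros in the open set $G = \{x:h(x)\ne0\}$.

  Let $G_0\subset G$ be compact.
  The set of $\eps\in\mathcal{N}$ with no such zero in $G_0$ is open.
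  To see that it is dense, note that $h(x)\notin T_\theta$ on $G$ by
  Lemma~\ref{lem:main}.
  So there are $\eps_1,\dots,\eps_J\in\mathcal{N}$ such that the $F_{\eps_j}$
  have no common zero in a neighborhood of $G_0$.
  For any $\eps\in\mathcal{N}$, the map
  $(x,a)\mapsto F_{\eps+\sum_ja_j\eps_j}(x)$ is a submersion there.
  By the parametric Sard theorem, zero is a regular value in $x$ for almost
  every $a\in\RR^J$, which gives density.

  Exhaust $G$ by countably many compact sets.
  Baire's theorem gives $\eps\in\mathcal{N}$ with $\|\eps\|<\delta$ that works
  for all of them.
  Now apply Lemma~\ref{lem:best}.
\end{proof}

\subsection{Example}
Consider $\cH_2\otimes\cL_2$ approximation in the Hardy space over the product
of the right half-plane and the unit disk, as in~\cite[Section~3.2]{MG23b}, by
models
\[
  \hC(s\hA_1+\hA_2+\pp\hA_3)^{-1}\hB.
\]
Let $\Theta$ be a small open set of models with $(\hA_1,\hA_2,\hA_3)$ near
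$(I_r,I_r,0)$, so that their outputs lie in this space.
Through the reproducing kernel, the transfer function $H(s,\pp)$ is itself a
modified output in four real variables.
For $r\ge2$, we have $D = r(r+3)/2\ge5$.
Thus, for almost every such ROM, no nontrivial finite linear relation among
values and derivatives of $H-\widehat H$ inside the domain is necessary for
global optimality.
Moreover, some $H$ have a unique best approximation that is not a bitangential
Hermite interpolant, in the sense of~\eqref{eq:triple}, at any point of the
domain along any nonzero directions.
The pointwise conditions in~\cite[Theorem~3.3]{MG23b} and~\cite{MBG24} are
consistent with this, since they optimize over Kronecker-structured or diagonal
models.

\section{Conclusion}\label{sec:conclusion}
Bitangential Hermite interpolation characterizes the critical points of the
$\cL_2$ error for all admissible parameter-separable models, provided that it is
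understood in the mean.
For constant input and output matrices and under Assumption~\ref{ass:irr}, the
existence of pointwise conditions is governed by the variety on which the
coefficient functions lie.
On a curve, one complex variable suffices.
In higher dimension, a real-analytic modified output needs exactly $D$
variables, and $D$ grows quadratically with the reduced order.

The lower bound concerns finite linear conditions and open classes of models.
It does not address infinite series over poles, such as those for delay systems
in~\cite{MBG23}, or optimization over symmetric models only.
We also leave open whether~\eqref{eq:mean} leads to an efficient fixed-point
algorithm.

\appendix
\section{Proof of Lemma~\ref{lem:prime}}\label{app:prime}
It suffices to treat general complex tuples $(\hA_i)$, because the real tuples
are Zariski dense.
For a general tuple, $\chi\ne0$ in $\cS$, as a diagonal example shows.
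Since $\cO(1)$ is ample, the zero set $\Gamma\subset\tX$ of $\chi$ is nonempty
and has pure codimension one.

We first show that $\Gamma$ is irreducible.
Bertini's theorem~\cite[Theorem~3.3.1]{Laz04} states that, for a morphism from
an irreducible variety to projective space, the preimage of a general linear
subspace is irreducible if its codimension is less than the dimension of the
image.
Apply this to
\[
  \tX\times\PP^{r-1}\to\PP^{qr-1},\qquad(x,v)\mapsto\xi(x)\otimes v,
\]
whose image has dimension $d+r-1>r$.
The rows of $L(\xi)v = 0$ are $r$ general hyperplanes in $\PP^{qr-1}$.
So $\{(x,v):L(\xi(x))v = 0\}$ is irreducible, and so is its projection $\Gamma$.

Next we show that $\chi$ vanishes to order one along $\Gamma$.
On the smooth part of the chart $\xi_i\ne0$ of $\tX$, the map
$((\hA_j),x)\mapsto L(\xi(x))/\xi_i(x)\in\CC^{r\times r}$ is a submersion, as
one sees by varying $\hA_i$.
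By generic smoothness, for a general tuple the resulting map of $x$ is
transversal to each set of matrices of fixed rank.
Matrices of corank at least two have codimension at least four, and the singular
locus of $\tX$ has codimension at least two.
A general point of $\Gamma$ is therefore a smooth point of $\tX$ at which $L$
has corank one.
The determinant has nonzero differential at such a matrix, so transversality
gives $\mathrm{d}\chi\ne0$ there.

Finally, suppose that $\chi$ divides a product of two homogeneous elements of
$\cS$.
One of them, say $f$, vanishes on the irreducible set $\Gamma$.
Then $f/\chi$ has no pole along any prime divisor, and it is regular because
$\tX$ is normal.
Negative powers of $\cO(1)$ have no nonzero sections, so $f/\chi\in\cS$.
Hence the homogeneous ideal generated by $\chi$ is prime.
\qed

\section{Proof of Lemma~\ref{lem:best}}\label{app:best}
Let $N_\theta = \hC(\adj L)\hB$, and consider the rational map
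\[
  \Phi(\theta) = [N_\theta:\chi_\theta]
  \in\PP\bigl(R_{r-1}^{\nout\times\nin}\oplus R_r\bigr).
\]
The real Zariski closure $\cV$ of its image is irreducible, and its dimension is
the maximal rank of $\mathrm{d}\Phi$; see~\cite[Chapters~2 and~3]{BCR98}.
Outside a proper algebraic set, $\Phi(\theta)$ is a nonsingular point of $\cV$,
$\mathrm{d}\Phi$ maps onto the tangent space of $\cV$, $N_\theta\ne0$, and
$\chi_\theta$ is prime.
Fix such an admissible $\theta$, and write $N$, $\chi$, and $\hy$ without the
subscript.

For any $(N',\chi')\in R_{r-1}^{\nout\times\nin}\oplus R_r$,
\begin{equation}\label{eq:coprime}
  N'\chi = N\chi'\quad\Longrightarrow\quad(N',\chi')\in\RR\,(N,\chi).
\end{equation}
Indeed, $\chi$ cannot divide a nonzero entry of $N$, for degree reasons.
So it divides $\chi'$, which is then a scalar multiple of $\chi$, and we can
cancel $\chi$.

By~\eqref{eq:bound}, the map $\Psi([N':\chi']) = N'(\alpha)/\chi'(\alpha)$ is
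analytic from a neighborhood of $\Phi(\theta)$ to $\cL$.
Its derivative at $\Phi(\theta)$ is injective by~\eqref{eq:coprime}.
It therefore maps a small neighborhood of $\Phi(\theta)$ in $\cV$ onto an
analytic submanifold $\mathcal{M}\subset\cL$ whose tangent space at $\hy$ is
$T_\theta$.

Every output of an admissible ROM of order $r$ that is close enough to $\hy$
lies in $\mathcal{M}$.
To see this, let $\hy_{\theta_j}\to\hy$ in $\cL$, and scale
$(N_{\theta_j},\chi_{\theta_j})$ to unit norm.
Every subsequence has a further subsequence along which these pairs converge to
some $(N',\chi')\ne0$ and $\hy_{\theta_j}\to\hy$ almost everywhere.
Then $N'(\alpha) = \chi'(\alpha)\hy$ almost everywhere, so $N'\chi = N\chi'$.
By~\eqref{eq:coprime}, $\Phi(\theta_j)\to\Phi(\theta)$.
Hence $\hy_{\theta_j} = \Psi(\Phi(\theta_j))\in\mathcal{M}$ for large $j$.

Let $\Pi$ be the orthogonal projector onto $T_\theta^\perp$.
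Taylor's theorem on $\mathcal{M}$ now gives $\rho,K>0$ such that
\[
  \|\Pi(\hy_{\theta'}-\hy)\|\le K\|\hy_{\theta'}-\hy\|^2
\]
for all admissible $\theta'$ with $\|\hy_{\theta'}-\hy\|<\rho$.
After increasing $K$ to at least $1/\rho$, this holds for all admissible
$\theta'$.
For $\eps\perp T_\theta$ and $y = \hy+\eps$, we obtain
\[
  \|y-\hy_{\theta'}\|^2-\|y-\hy\|^2
  = \|\hy_{\theta'}-\hy\|^2-2\langle\eps,\hy_{\theta'}-\hy\rangle
  \ge(1-2K\|\eps\|)\,\|\hy_{\theta'}-\hy\|^2.
\]
The lemma follows with $\delta = 1/(2K)$.
\qed

\end{document}
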